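# Near-Optimal Round Complexity on Every Topology for Non-Smooth Decentralized Learning with Partial Differential Privacy

Claude

*Autonomous unpublished manuscript*

***Abstract*—Decentralized learning (DL) with partial differential privacy (DP) lets some devices perturb their updates so that they may use links outside their social network. Ching *et al.* bounded the convergence of such a scheme for smooth losses, dividing both the optimization term and the noise term by the spectral gap. This paper removes smoothness and replaces the spectral gap by the *half-power delay* $\kappa$, the squared average of the square roots of the round-trip times to a central device. A new framework, AnchorDP, finds an $(r,\alpha)$-Goldstein stationary point in $\mathcal O(\Delta(G^2\kappa+S^2)/(r\alpha^3))$ rounds. Here $G$ is the Lipschitz constant, $\Delta$ is the initial gap, and the noise variance $S^2$ carries no topology factor. On every topology with $n$ devices, at high accuracy and in high dimension, no randomized algorithm improves the first term by more than $\mathcal O(\log^2 n)$ or the second by more than a constant. The factor $\kappa$ can be polynomially smaller than the inverse square root of the spectral gap, the diameter, and even the mean distance. Finally, a polynomial-time algorithm, MedTopo, selects DP devices and links whose round complexity is within $\mathcal O(\log^2 n)$ of the best design.**

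***Index Terms*—Decentralized Learning, Partial Differential Privacy, Communication Topology, Non-Smooth Optimization, Lower Bounds**

## I. Introduction

In the Social Internet of Things, devices share model updates freely only with their social neighbors. Ching *et al.* [1] proposed DeepPrivacy, in which a fraction $\varphi$ of the devices add Gaussian noise and may then link to one another. For smooth losses and a communication topology $G_c$ with spectral gap $\delta(G_c)$, their main theorem states

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(\overline Y_t)\|^2\le \mathcal O\!\left(\frac{\sum_{t<T}\mathbb E[f(\overline Y_t)-f(\overline X_{t+1})]}{T\delta(G_c)}\right)+\mathcal O\!\left(\frac{\varphi\,\mathcal U}{T\delta(G_c)}\right).\tag{1}$$

Here $\overline X_t$ and $\overline Y_t$ are the average models before and after perturbation, and $\mathcal U$ is the accumulated noise variance. The first term still depends on the trajectory, and [1] predicts the number of rounds by regression.

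Determining that number raises three challenges. 1) *Non-smooth losses.* The networks trained in [1] use ReLU and max pooling, which (1) does not cover. 2) *Remote minorities.* A few distant devices can make the spectral gap very small. At high accuracy their data cannot be discarded, yet waiting for them slows everyone. 3) *Comparing designs.* To show that a topology is nearly the best, one needs a lower bound for every competing topology.

Table I illustrates the second challenge. On a clique with a path of $n^{2/3}$ devices attached, the spectral gap, the diameter and the mean distance all suggest a polynomial slowdown. We prove that the slowdown is a constant.

TABLE I
ORDER OF THE TOPOLOGY FACTORS ($n$ DEVICES)

| Factor | Ring | Star | Clique with tail |
|---|---|---|---|
| $\delta(G_c)^{-1}$, as in [1] | $n^2$ | $n$ | $\ge n^{4/3}$ |
| $\delta(G_c)^{-1/2}$, as in [6] | $n$ | $n^{1/2}$ | $\ge n^{2/3}$ |
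| Diameter | $n$ | $1$ | $n^{2/3}$ |
| Mean distance | $n$ | $1$ | $n^{1/3}$ |
| **Upper bound $\kappa$ (Theorem 1)** | $n$ | $1$ | $1$ |
| **Lower bound $\beta$ (Theorem 2)** | $n$ | $1$ | $1$ |

To meet these challenges, we develop **Anchor**ed Learning with Partial **DP** (AnchorDP) and the **Med**ian-Based **Topo**logy Algorithm (MedTopo). The contributions are the following.

- AnchorDP needs no smoothness and uses one gradient per device and one vector per link direction in each round. Its topology factor is $\kappa$, and its noise term is free of the topology (Theorem 1).
- This rate is optimal up to $\mathcal O(\log^2 n)$ for *each* topology and *each* assignment of noise variances (Theorem 2 and Corollary 1).
- The choice of DP devices reduces to a $k$-median problem, which gives an approximation guarantee in place of a regression (Theorem 3).

## II. Related Work

### A. Non-Convex Decentralized Learning (DL)

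For smooth losses, Lu and De Sa [8] and Tyurin and Richtárik [9] give near-optimal methods whose network terms depend on the spectral gap or the largest distance. Takezawa *et al.* [10] analyze decentralized SGD through the whole spectrum.

For non-smooth losses on one device, Zhang *et al.* [2] initiated the finite-time study of Goldstein stationarity. Cutkosky *et al.* [3] obtained the rate $r^{-1}\alpha^{-3}$ by an online-to-non-convex conversion, which we use. Kornowski [4] showed that this rate is tight even with exact gradients, so the single-device exponent in Theorem 2 is not new.

Sahinoglu and Shahrampour [5] brought the conversion to networks with a factor $\delta(G_c)^{-2}$, and Wan *et al.* [7] study dimension-free guarantees. The closest bound is that of Chen *et al.* [6]: $\tilde{\mathcal O}(\Delta(G^2+\sigma^2/b)\,\delta(G_c)^{-1/2}r^{-1}\alpha^{-3})$ communication rounds, for sampling variance $\sigma^2$ and total batch size $b$. However, Section VI shows that the spectral gap can rank two topologies in the wrong order by a polynomial factor.

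### B. Learning with Delays

Agarwal and Duchi [11] pipeline gradients along a spanning tree, and we adopt their communication pattern. Delayed online gradient descent pays for the mean delay [12]. Averaging stale iterates appears in Mishchenko *et al.* [13], and weights that decay with staleness appear in Xie *et al.* [14]. The new step here is to show that suitable weights make each device contribute only the *square root* of its delay, additively, to the regret.

### C. DL with Differential Privacy (DP)

Ghazi *et al.* [15] study private aggregation when neighbors trust each other. Kornowski *et al.* [16] study private non-smooth optimization with a central curator. These works bound error and sample size, whereas we ask how many rounds a given topology requires.

## III. Preliminaries

### A. Decentralized Learning (DL)

The devices $V=\{1,\dots,n\}$, $n\ge2$, are linked by a connected topology $G_c$ with hop distance $\mathrm{dist}$. They minimize $f=\frac1n\sum_i f_i$ over $\mathbb R^d$. In a round, each device queries its gradient oracle once and then sends messages to its neighbors.

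**Assumption 1.** Each $f_i$ is $G$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** Oracle calls use independent randomness. For almost every $x$, the answer of device $i$ has mean $\nabla f_i(x)$ and total variance at most $s_i^2$. We write

$$S^2=\frac1{n^2}\sum_i s_i^2.$$

If sampling has variance $\sigma^2$ and $\varphi n$ devices add $\mathcal N(0,\phi^2I_d)$ to their gradients, then $S^2=(\sigma^2+\varphi d\phi^2)/n$.

**Definition 1** (Goldstein Stationarity [2])**.** Let $\partial f$ be the Clarke subdifferential. Then $\|\nabla f(x)\|_r$ denotes the least norm in the convex hull of $\bigcup_{\|y-x\|\le r}\partial f(y)$. A point is $(r,\alpha)$-stationary if $\|\nabla f(x)\|_r\le\alpha$.

For $L$-smooth $f$, we have $\|\nabla f(x)\|\le\|\nabla f(x)\|_r+Lr$.

**Definition 2** (Half-Power Delay and Separation)**.**

$$\kappa(G_c)=\min_{o\in V}\Big(\frac1n\sum_{i\in V}\sqrt{1+2\,\mathrm{dist}(o,i)}\Big)^2,$$

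$$\beta(G_c)=\max_{V_1,V_2}\ \mathrm{dist}(V_1,V_2)\Big(\frac{\min\{|V_1|,|V_2|\}}n\Big)^2,$$

where $V_1,V_2\subset V$ are disjoint and nonempty. A minimizer $o$ is called the *root*, and $\tau_i=1+2\,\mathrm{dist}(o,i)$.

Jensen's inequality gives $1\le\kappa\le\bar\tau:=\frac1n\sum_i\tau_i$.

### B. Differential Privacy (DP)

**Definition 3** (Privacy of a Device)**.** A protocol is $(\epsilon,\delta_0)$-private for device $i$ if the following holds for any two inputs that differ in one record of device $i$. The corresponding joint views $Z,Z'$ of all other devices satisfy $\Pr[Z\in\mathcal E]\le e^\epsilon\Pr[Z'\in\mathcal E]+\delta_0$ for every event $\mathcal E$.

## IV. The DL Framework & Optimization Problem

### A. The Design of AnchorDP for DL

Fix a breadth-first tree from the root. In round $t$ the root creates a query point $z_t$, which travels down one level per round. Device $i$ computes its oracle answer $g_{i,t}$ at $z_t$ in round $t+\mathrm{dist}(o,i)$, including DP noise if it is a DP device. In each round, a device adds its new answer to the vectors just received from its children and sends the sum to its parent. Thus, at the start of round $t$, the root holds

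$$\hat g_t=\frac1n\sum_{i:\,\tau_i<t}g_{i,t-\tau_i}.\tag{2}$$

The root maintains a model $x_t$ and a step $w_t$. Each new step is pulled toward the old steps $w_{t-\tau_i}$, the *anchors*, at which the arriving gradients were requested.

**Algorithm 1** AnchorDP (at the root)

**Input:** The number of epochs $K$, the epoch length $M$, and $r,\Delta,G,S$.

1. Set $T=KM$, $\rho=r/(2M)$, $\nu=\min\{r/2,\Delta/G\}$, $x_0=0$, and $w_t=0$ for $t\le0$.
2. Set $a_i=\dfrac{G\sqrt M}{2n\rho\sqrt{\tau_i}}$ for $i\in V$, $a_0=\dfrac{S\sqrt M}{2\rho}$, $\tau_0=1$, and $A=\sum_{i=0}^na_i$.
3. For $t=1,\dots,T$:
   - Let $w_t$ be the projection of $\big(\sum_{i=0}^na_iw_{t-\tau_i}-\hat g_t\big)/A$ onto $\{\|w\|\le\rho\}$.
   - Draw $\theta_t$ uniformly from $[0,1]$ and $b_t$ uniformly from the unit ball.
   - Set $x_t=x_{t-1}+w_t$ and issue $z_t=x_{t-1}+\theta_tw_t+\nu b_t$.
4. Return $\hat x=x_{(k-1)M}$ for a uniformly random $k\in\{1,\dots,K\}$.

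**Proposition 1.** Let a DP device hold $N_0$ records with $G$-Lipschitz losses. Suppose it answers with its full-batch gradient plus $\mathcal N(0,\phi^2I_d)$, where

$$\phi^2=\frac{16G^2T\ln(1/\delta_0)}{N_0^2\epsilon^2},\qquad \epsilon\le\ln(1/\delta_0).$$

Then the entire run is $(\epsilon,\delta_0)$-private for that device.

As in [1], the remaining devices use only social links, and no DP guarantee is claimed for them. Proofs are in the Appendix.

### B. Problem Formulation

**Definition 4** (Optimal Global Iterate)**.** Fix $G_c$, $(s_i)$, $G$, $\Delta$, $r$ and $\alpha$. Then $T^*$ is the least $T$ such that, in every dimension, some $T$-round algorithm has $\mathbb E\|\nabla f(\hat x)\|_r\le\alpha$ on all instances satisfying Assumptions 1 and 2. The algorithm may know these parameters, share randomness, send arbitrary messages, and compute $\hat x$ from the final states of all devices.

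**Definition 5** (Design Problem)**.** Let $G_s$ be a connected social network. A *design* is a set $V_{dp}$ of DP devices and a connected topology whose non-social links have both ends in $V_{dp}$. Each device has variance $\sigma^2$, increased by a given amount $\upsilon^2$ if it lies in $V_{dp}$. The goal is a design that minimizes $T^*$.

This is the analogue of the problem CoTOPO in [1] when all rounds have the same duration.

## V. Algorithm Design — MedTopo

We first determine $T^*$ for a given design and then optimize the resulting formula.

### A. Determine the Global Iterate

**Theorem 1.** Under Assumptions 1 and 2, AnchorDP satisfies

$$\mathbb E\|\nabla f(\hat x)\|_r\le\frac{4\Delta}{rK}+\frac{5\,(G\sqrt\kappa+S)}{\sqrt M}.\tag{3}$$

In particular, for $\alpha\le\min\{G,\Delta/r\}$,

$$T^*=\mathcal O\!\left(\frac{\Delta\,(G^2\kappa+S^2)}{r\alpha^3}\right).$$

**Theorem 2.** Let $N=\Delta/(r\alpha)$, and suppose

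$$N\ge2^{13},\qquad \alpha\log_2^2N\le\frac G{3200\,n}.\tag{4}$$

For every connected topology and all $s_1,\dots,s_n\ge0$,

$$T^*=\Omega\!\left(\frac{\Delta\,(G^2\beta+S^2)}{r\alpha^3}\right).$$

The term in $\beta$ persists if each device may make any fixed number of exact value and gradient queries per round.

All hidden constants are absolute. Condition (4) holds for every sufficiently small $\alpha$. The next proposition connects the two theorems.

**Proposition 2.** Every connected topology satisfies $\beta\le\kappa\le\mathcal O(\beta\log^2n)$.

**Corollary 1.** There are absolute constants $c,C>0$ such that, under (4), every topology and every assignment of variances satisfy

$$c\,\frac{\Delta}{r\alpha^3}\Big(\frac{G^2\kappa}{\log^2n}+S^2\Big)\le T^*\le C\,\frac{\Delta}{r\alpha^3}\big(G^2\kappa+S^2\big).\tag{5}$$

A slower topology needs more rounds and therefore more DP noise per round. Substituting Proposition 1 into (3) shows that this costs no accuracy, because $M$ cancels from the noise term.

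**Corollary 2.** Let all devices use full-batch gradients, and let $\varphi n$ of them add the noise of Proposition 1. Take $K=\lceil12\Delta/(r\alpha)\rceil$ and $M=\lceil225G^2\kappa/\alpha^2\rceil$. Then $\mathbb E\|\nabla f(\hat x)\|_r\le\alpha$ whenever

$$N_0\ge\frac{60\,G}{\epsilon\alpha}\sqrt{\frac{K\varphi d\ln(1/\delta_0)}n},$$

a condition that does not involve the topology.

For a direct comparison with (1), we also record what the pipeline gives for smooth losses. This uses the standard analysis of delayed SGD, in the spirit of [11].

**Proposition 3.** Suppose in addition that each $f_i$ is $L$-smooth and that Assumption 2 holds at every point. Replace the root's update by $z_t=z_{t-1}-\eta\hat g_t$ with $z_0=0$. For a suitable $\eta$,

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2\le\frac{6L\Delta\bar\tau+3G^2\kappa}T+4S\sqrt{\frac{L\Delta}T}.$$

### B. Construct the Communication Topology

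Let $d_s$ be the hop distance in $G_s$. Then $\sqrt{d_s}$ is a metric. For any finite metric, the local search of Arya *et al.* [22] finds in polynomial time $k$ centers for which the total distance of all points to their nearest center is at most four times the optimum. MedTopo has three phases.

*1) Center Selection Phase:* For each $k=1,\dots,n$, apply this search to $\sqrt{d_s}$ and make the centers DP devices.

*2) Center Linking Phase:* Keep all social links, and join one center to every other center.

*3) Candidate Selection Phase:* Among these $n$ designs and $G_s$ with no DP device, return one that minimizes $G^2\kappa+S^2$.

**Theorem 3.** MedTopo runs in polynomial time and minimizes $G^2\kappa+S^2$ over all designs within a factor of $33$. Under (4), AnchorDP on the returned design needs at most $\mathcal O(\log^2n)$ times as many rounds as any algorithm on any design.

## VI. Performance Evaluation

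The evaluation is analytical.

### A. Comparison with Spectral Bounds

The Chebyshev argument of [24] bounds the diameter by $\mathcal O(\delta(G_c)^{-1/2}\log n)$. Hence $\kappa$ never exceeds the factor in [6] by more than a logarithm. For the ring and the star, the entries of Table I follow from Definition 2 and the standard spectra of the lazy Metropolis matrices used in [1].

Now attach a path of $\ell=\lceil n^{2/3}\rceil$ devices to a clique of $n-\ell$ devices. Taking the attachment point as the root gives

$$\sqrt\kappa\le\sqrt3+\ell\sqrt{2\ell+1}/n=\mathcal O(1).$$

The diameter is $\Theta(\ell)$, and the mean distance is $\Theta(\ell^2/n)$. For any symmetric stochastic matrix on this graph, the distance to the clique is a test vector with Dirichlet form $\mathcal O(\ell)$ and centered squared norm $\Omega(\ell^3)$. Thus $\delta(G_c)=\mathcal O(n^{-4/3})$, and Theorem 1 improves the network term of [6] by a factor $\Omega(n^{2/3})$.

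For comparison, join each device of a ring to its $C'n^{1/3}$ nearest devices, where $C'$ is a large constant. This topology has a larger spectral gap and a smaller diameter than the clique with tail. Yet two opposite quarters give $\beta=\Omega(n^{2/3})$. When $S=\mathcal O(G)$ and (4) holds, it therefore needs $\Omega(n^{2/3})$ times *more* rounds.

### B. Scope of the Results

The bounds in (5) can differ by $\mathcal O(\log^2n)$, although Theorems 1 and 2 match up to constants on the topologies of Table I. The lower bound requires (4) and a large dimension. Its noise term concerns all oracles with the given variances, and is not a lower bound for Gaussian noise alone or for all DP mechanisms. AnchorDP also needs a root and a spanning tree, which DeepPrivacy does not.

## VII. Conclusion

For non-smooth non-convex DL, the topology enters the optimal number of rounds through the half-power delay, up to a squared logarithm. The noise of the DP devices contributes a separate term. AnchorDP attains both terms, and MedTopo balances them with a proved guarantee. Closing the logarithmic gap remains open.

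## Appendix

We use the following notation.

- $[s]_a^b=\min\{\max\{s,a\},b\}$.
- $x_{[k]}$ is $x$ with all coordinates after the $k$-th set to zero.
- $\mu_k(x)=\max_{j\ge k}|x_j|$.
- A gradient is taken to be zero where it does not exist.

The Clarke subdifferential is the convex hull of limits of gradients taken outside any prescribed null set [20, Theorem 2.5.1]. Consequently:

**Fact 1.** If $\langle\nabla f(y),v\rangle\le-c<0$ for almost every $y$ in an open ball of radius greater than $r$ around $x$, then $\|\nabla f(x)\|_r\ge c/\|v\|$.

### A. Proof to Proposition 1

Fix the data and randomness of the other devices, and the variables $\theta_t,b_t$. The joint view is then a post-processing of at most $T$ adaptive Gaussian releases of sensitivity $2G/N_0$.

We use three facts on zero-concentrated DP (zCDP) from [21]. A Gaussian release of sensitivity $s$ is $s^2/(2\phi^2)$-zCDP. These parameters add under adaptive composition. Finally, $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\ln(1/\delta_0)},\delta_0)$-DP.

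Here $\varrho=\epsilon^2/(8\ln(1/\delta_0))$, so the privacy parameter is at most $\epsilon/8+\epsilon/\sqrt2<\epsilon$. ∎

### B. Proof to Theorem 1

Each $z_t$ has a density, so almost surely all $f_i$ are differentiable there and Assumption 2 applies. Put $v_{i,t}=\nabla f_i(z_t)/n$ for $t\ge1$, and $v_{i,t}=0$ for $t\le0$. Write

$$\hat g_t=\sum_{i\in V}v_{i,t-\tau_i}+\xi_t.$$

Let $\mathcal F_t$ be generated by $(\hat g_s,\theta_s,b_s)_{s<t}$. The oracle randomness entering $\hat g_t$ enters no earlier $\hat g_s$, and the corresponding query points are $\mathcal F_t$-measurable. Hence $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E\|\xi_t\|^2\le S^2$.

*Step 1: One round.* For $\|u\|\le\rho$, the projection inequality is

$$\Big\langle\hat g_t+\sum_{i=0}^na_i(w_t-w_{t-\tau_i}),\,w_t-u\Big\rangle\le0.$$

Equivalently,

$$\langle\hat g_t,w_t-u\rangle\le\sum_{i=0}^n\frac{a_i}2\Big(\|w_{t-\tau_i}-u\|^2-\|w_t-u\|^2-\|w_t-w_{t-\tau_i}\|^2\Big).$$

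The last negative term absorbs the staleness of device $i$, since

$$\langle v_{i,t-\tau_i},w_{t-\tau_i}-w_t\rangle\le\frac{G^2}{2n^2a_i}+\frac{a_i}2\|w_t-w_{t-\tau_i}\|^2.$$

Let $J_t=\sum_{i\in V}\langle v_{i,t-\tau_i},w_{t-\tau_i}\rangle$. Adding these inequalities gives

$$J_t+\langle\xi_t,w_t\rangle-\langle\hat g_t,u\rangle\le\sum_{i=0}^n\frac{a_i}2\Big(\|w_{t-\tau_i}-u\|^2-\|w_t-u\|^2\Big)+\sum_{i\in V}\frac{G^2}{2n^2a_i}.\tag{6}$$

*Step 2: The noise.* Let $\tilde w_t$ be computed like $w_t$ but from $\hat g_t-\xi_t$. It is $\mathcal F_t$-measurable, and $\|w_t-\tilde w_t\|\le\|\xi_t\|/A$. Since $A\ge a_0$,

$$\mathbb E\langle\xi_t,w_t\rangle\ge-S^2/A\ge-2\rho S/\sqrt M.\tag{7}$$

*Step 3: One epoch.* Sum (6) over an epoch $I=\{(k-1)M+1,\dots,kM\}$. For anchor $i$, telescoping leaves at most $\tau_i$ positive squared distances, each at most $4\rho^2$. The right side is therefore at most

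$$2\rho^2\sum_{i=0}^na_i\tau_i+M\sum_{i\in V}\frac{G^2}{2n^2a_i}=\rho\sqrt M\,(2G\sqrt\kappa+S).$$

This holds for all $u$ simultaneously. Choose $u$ of norm $\rho$ opposite to $\sum_I\hat g_t$, and use (7):

$$\mathbb E\sum_IJ_t+\rho\,\mathbb E\Big\|\sum_I\hat g_t\Big\|\le\rho\sqrt M\,(2G\sqrt\kappa+3S).$$

Shifting $I$ by $\tau_i$ changes at most $2\min\{\tau_i,M\}\le2\sqrt{\tau_iM}$ indices. Also, $\mathbb E\|\sum_I\xi_t\|\le S\sqrt M$. Thus

$$\mathbb E\Big\|\sum_I\big(\nabla f(z_t)-\hat g_t\big)\Big\|\le\sqrt M\,(2G\sqrt\kappa+S),$$

and hence

$$\mathbb E\sum_IJ_t+\rho\,\mathbb E\Big\|\sum_I\nabla f(z_t)\Big\|\le4\rho\sqrt M\,(G\sqrt\kappa+S).\tag{8}$$

*Step 4: The conversion of [3].* Let $f_\nu(x)=\mathbb Ef(x+\nu b)$, with $b$ uniform in the unit ball. This function is continuously differentiable, and $\nabla f_\nu(x)=\mathbb E\nabla f(x+\nu b)$. Averaging over $\theta_t$ and $b_t$ gives

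$$\mathbb E\sum_{t=1}^T\langle\nabla f(z_t),w_t\rangle=\mathbb Ef_\nu(x_T)-f_\nu(0)\ge-\Delta-G\nu\ge-2\Delta.$$

The sum $\sum_{t\le T}J_t$ consists of the same terms $\langle v_{i,t},w_t\rangle$, except for $\min\{\tau_i,T\}\le K\sqrt{\tau_iM}$ terms of each device $i$. Each missing term is at most $\rho G/n$. Therefore

$$\mathbb E\sum_{t\le T}J_t\ge-2\Delta-\rho KG\sqrt{\kappa M}.$$

Sum (8) over the epochs and divide by $\rho KM=rK/2$:

$$\frac1K\sum_I\mathbb E\Big\|\frac1M\sum_{t\in I}\nabla f(z_t)\Big\|\le\frac{4\Delta}{rK}+\frac{5(G\sqrt\kappa+S)}{\sqrt M}.$$

Every query point of epoch $k$ lies within $M\rho+\nu\le r$ of $x_{(k-1)M}$. This proves (3). For the bound on $T^*$, take $K=\lceil8\Delta/(r\alpha)\rceil$ and $M=\lceil100(G\sqrt\kappa+S)^2/\alpha^2\rceil$. ∎

### C. Proof to Theorem 2

We use randomly rotated chains as in [17], Bernoulli oracles as in [18], and an odd-even split between distant devices as in [19]. The main task is to build a long chain whose *parts* all have small Lipschitz constants.

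Fix integers $h\ge1$ and $m\ge h^4$. Put

$$\omega=\frac1{6m^{3/2}},\quad D=2^h(m+2)-1,\quad R=2^{h+5},\quad\Lambda=10\sqrt m,\quad B=64\Lambda R\sqrt D.$$

Call a function $Q$ a *chain* if, for every $k\ge1$, $\mu_k(x)<3\omega$ implies $Q(x)=Q(x_{[k]})$.

**Lemma 1.** There is a $9\sqrt m$-Lipschitz chain $Q:\mathbb R^D\to[0,R]$, nondecreasing in each coordinate, with the following properties.

(a) Almost everywhere, $\partial_jQ(x)=0$ if $|x_j|>R$.

(b) Suppose all coordinates of $x$ are at least $-3$ and the last is at most $3$. Then some $v\ge0$ with $\|v\|\le\sqrt2$ satisfies $\langle\nabla Q,v\rangle\ge1$ almost everywhere in the open unit ball around $x$.

*Proof.* We construct $Q_0,\dots,Q_h$ with values in $[0,R_0],\dots,[0,R_h]$, and take $Q=Q_h$.

*Base.* On $\mathbb R^{m+1}$, set

$$Y_{m+1}=x_{m+1},\qquad Y_j=\big[\sqrt m\,x_j\big]_{Y_{j+1}-1/m}^{Y_{j+1}+1/m}\quad(j=m,\dots,1).$$

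Let $Q_0=[Y_1+5]_0^{10}$ and $R_0=10$. The function $Y_1$ is nondecreasing. Almost everywhere its gradient is $e_{m+1}$ or some $\sqrt m\,e_j$, so it is $\sqrt m$-Lipschitz.

If $\mu_k(x)<3\omega$, downward induction gives $Y_j=\sqrt m\,x_j$ for $k\le j\le m$. Hence $Q_0$ is a chain.

All $Y_j$ are within $1$ of $Y_1$. Thus $\partial_jQ_0\ne0$ forces $|x_j|\le6$, which gives (a).

For (b), take $v=(m^{-1/2},\dots,m^{-1/2},1)$. Then $Y_1(x+tv)=Y_1(x)+t$ identically, and $|Y_1|<5$ on the ball.

*Recursion.* Write the argument of $Q_i$ as $(y,z,y')$, where $y,y'$ are arguments of $Q_{i-1}$ and $z\in\mathbb R$. Let $y_*$ be the last coordinate of $y$. With $W=R_{i-1}/h$ and $p=[(z-3)/W]_0^1$, define

$$Q_i=(1-p)\,Q_{i-1}(y)+p\,\big(R_{i-1}+Q_{i-1}(y')\big)+[y_*-1]_0^1\,[z+4]_0^5+[z-1]_0^{W+4}.$$

The dimension of $Q_h$ is $D$. Each $Q_i$ is nondecreasing, because $Q_{i-1}(y)\le R_{i-1}+Q_{i-1}(y')$.

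We may take $R_i=(2+1/h)R_{i-1}+9$. Then $R_i+9\le(2+1/h)(R_{i-1}+9)$, so $R_h\le19\sqrt e\,2^h\le R$.

The Lipschitz constant grows by at most $2h+6$ per level: $2h$ from $p$, and $5+1$ from the last two terms. It ends at most at $\sqrt m+8h^2\le9\sqrt m$.

The new partial derivatives vanish unless $z\in[-4,W+5]$ or, respectively, $y_*\in[1,2]$. This gives (a).

For the chain property, consider the position of the index $k$.

- If $k$ lies in $y$, then $|y_*|,|z|<1$. So $Q_i=Q_{i-1}(y)$, also after truncation, and induction applies.
- If $k$ is the index of $z$, then $p=0$ and $y'$ is irrelevant.
- If $k$ lies in $y'$, induction applies directly.

For (b), there are four cases at the center of the ball. By monotonicity, the terms not mentioned contribute nonnegatively.

- If $z\ge W+4$, then $p=1$ on the ball. Use the direction supplied for $y'$.
- If $2\le z<W+4$, use the unit vector of $z$. The last term has slope one.
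- If $z<2$ and $y_*>3$, use the same vector. The last two terms together have slope one.
- If $z<2$ and $y_*\le3$, then $p=0$ on the ball. Use the direction supplied for $y$. □

Next we handle negative coordinates and large queries. Let $\pi(x)$ be the Euclidean distance from $x$ to $[-1,\infty)^D$, and set

$$\Phi=\pi-Q,\qquad\Psi(t,x)=\max\{\Phi(x),\,2t-B\}.$$

Then $\Phi$ is a nonincreasing $\Lambda$-Lipschitz chain with $-R\le\Phi(x)\le\|x\|$. Each $\Psi(t,\cdot)$ is also a chain. For $U\in\mathbb R^{d\times D}$ with orthonormal columns $u_1,\dots,u_D$, put $\Psi_U(w)=\Psi(\|w\|,U^\top w)$. This function is $\Lambda$-Lipschitz, and $\Psi_U(0)-\inf\Psi_U\le R$.

**Lemma 2.** If $\|w\|>B+1$ or $\langle u_D,w\rangle\le3$, then $\|\nabla\Psi_U(w)\|_{1/2}\ge1/16$.

*Proof.* If $\|w\|>B+1$, then $\Psi_U=2\|\cdot\|-B$ on the unit ball around $w$. Fact 1 applies with direction $-w/\|w\|$.

Otherwise let $x=U^\top w$, so that $x_D\le3$. We first find $v$ with $\|v\|\le\sqrt2$ and $\langle\nabla\Phi,v\rangle\le-1/2$ almost everywhere on the unit ball around $x$.

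If $\pi(x)<2$, take $v$ from Lemma 1(b), and note that $\pi$ is nonincreasing. If $\pi(x)\ge2$, let $q(x)=(-\mathbf 1-x)_+$ and $v=q(x)/\|q(x)\|$. At a point $y$ of the ball, $\nabla\pi(y)=-q(y)/\|q(y)\|$ and $\|q(y)-q(x)\|\le\|q(x)\|/2$. So $q(y)$ makes an angle of at most $30^\circ$ with $v$. Since $Q$ is nondecreasing, $v$ has the required property.

If $\|w\|\le B/4$, the second branch of $\Psi$ is inactive on the ball, and the direction $Uv$ suffices.

If $\|w\|>B/4$, use $u=Uv-2w/\|w\|$, whose norm is below $4$. At almost every $w'$ in the ball, the gradient is $2w'/\|w'\|$ or $U\nabla\Phi(y)$, where $y=U^\top w'$. In the first case, its inner product with $u$ is at most $2\sqrt2-2\sqrt3<-1/4$.

In the second case, $\langle\nabla\pi(y),y\rangle\ge0$ and Lemma 1(a) give

$$\langle\nabla\Phi(y),x\rangle\ge\langle\nabla\Phi(y),y\rangle-\Lambda\ge-2\Lambda R\sqrt D.$$

So the inner product with $u$ is at most $-\frac12+16\Lambda R\sqrt D/B=-\frac14$. Apply Fact 1. □

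We now split $\Psi$ into parts. Let $\chi(s)=[2-s/\omega]_0^1$, and define

$$E_k(t,x)=\chi(\mu_k(x))\,\big(\Psi(t,x_{[k]})-\Psi(t,x_{[k-1]})\big)\quad(1\le k\le D),\qquad E_0=\Psi-\sum_{k\ge1}E_k.$$

We regard these as functions of $w$ by substituting $(t,x)=(\|w\|,U^\top w)$.

**Lemma 3.**

(a) Any sum of distinct $E_k$ with $k\ge1$ is $4\Lambda$-Lipschitz in $w$.

(b) On the open set $\{\mu_k(x)<\omega\}$, the part $E_k$ depends only on $(t,x_{[k]})$. Every other part, including $E_0$, depends only on $(t,x_{[k-1]})$.

(c) If $\|w\|>B$, then $E_0=2\|w\|-B$ and the other parts vanish. This remains true when columns of $U$ are replaced by zero.

*Proof.* (a) The part $E_k$ vanishes if $\mu_k(x)\ge2\omega$. For $k\ge2$ it also vanishes if $|x_{k-1}|<3\omega$. Indeed, then either $\mu_k(x)\ge2\omega$, or the chain property at index $k-1$ applies to $x_{[k]}$. Hence $E_1,\dots,E_D$ have disjoint closed supports.

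On the support of $E_k$, the difference in its definition is at most $\Lambda|x_k|\le2\Lambda\omega$ in absolute value. That difference is $2\Lambda$-Lipschitz, and the cutoff is $1/\omega$-Lipschitz. The product rule gives (a).

(b) The parts $E_l$ with $l>k$ vanish on this set, as just shown. For $1\le l<k$, the coordinates from $k$ onward enter $E_l$ only through the cutoff. They do not change it, because $\chi$ is constant on $[0,\omega]$. Finally, the cutoff of $E_k$ equals one, and the chain property gives $\Psi-E_k=\Psi(t,x_{[k-1]})$. This proves the claims for $E_k$ and $E_0$.

(c) We have $\Phi(x_{[k]})\le\|w\|<2\|w\|-B$ for every $k$. □

*Scaling.* Let $\lambda\ge G/n$, to be chosen below. Take

$$h=\lfloor\log_2N\rfloor-12,\qquad m=\big\lfloor(\lambda/(3200\alpha))^2\big\rfloor.$$

By (4), $h\ge1$ and $m\ge h^4$. Moreover,

$$D-1\ge2^hm=\Omega(N\lambda^2/\alpha^2).\tag{9}$$

Set $f(x)=128\alpha r\,\Psi_U(x/(2r))$, and scale all parts in the same way. Then $f(0)-\inf f\le2^{h+12}\alpha r\le\Delta$. A $5\Lambda$-Lipschitz function becomes $\lambda$-Lipschitz. By Lemma 2, $\|\nabla f(x)\|_r\ge4\alpha$ whenever $w=x/(2r)$ satisfies the hypothesis of that lemma. From now on, queries and outputs are expressed in the variable $w$.

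*Random rotation.* Draw $U$ uniformly. Let $U_k$ be $U$ with its columns after the $k$-th set to zero. Call $w$ *$k$-blind* if $\|w\|>2B$, or if $|\langle u_j,w\rangle|<\omega$ for all $j>k$.

Given $U_k$, each later column is uniform on the unit sphere of a subspace of dimension $d-k$. By the spherical cap bound, a point determined by $U_k$ and independent randomness fails to be $k$-blind with probability at most

$$2D\exp\big(-(d-D)\omega^2/(8B^2)\big).$$

If a run has at most $n_q$ queries and outputs, take $d=D+\mathcal O(B^2\omega^{-2}\log(Dn_q))$. Then the union of these failure events has probability at most $1/4$.

*The topology term.* Let $V_1,V_2$ attain $\beta$. Put $\ell=\mathrm{dist}(V_1,V_2)$ and $\lambda=G\min\{|V_1|,|V_2|\}/n$. Let $f^{\rm ev}$ be the scaled sum of the $E_k$ with even $k\ge2$. Assign

$$f_i=\frac n{|V_1|}(f-f^{\rm ev})\ \ (i\in V_1),\qquad f_i=\frac n{|V_2|}f^{\rm ev}\ \ (i\in V_2),$$

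and $f_i=0$ elsewhere. These functions average to $f$, and they are $G$-Lipschitz by Lemma 3(a). The oracles are exact. Say that $V_1$ *holds* the odd indices and $V_2$ the even ones.

Consider an algorithm with $\ell(D-1)$ rounds, divided into $D-1$ phases of $\ell$ rounds. Define a simulated run as follows. In phase $k$, the group holding $k$ receives answers computed with $U_k$ in place of $U$. The other group receives answers computed with $U_{k-1}$.

Fix the algorithm's randomness. Everything up to the end of phase $k$ is determined by $U_k$. An answer given to the holder during phase $k$ cannot influence a query of the other group in that phase, since the groups are $\ell$ hops apart. So the other group's queries in phase $k$ are determined by $U_{k-1}$.

With probability at least $3/4$, therefore, three things hold. The holder's queries in each phase $k$ are $k$-blind, the other group's are $(k-1)$-blind, and the output is $(D-1)$-blind.

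The holder's function does not contain $E_{k+1}$, and the other group's does not contain $E_k$. By Lemma 3(b) and (c), on this event the simulated and true functions agree in a neighborhood of every query. By induction on the queries, the true run equals the simulated run.

Hence $\mathbb E\|\nabla f(\hat x)\|_r\ge3\alpha$ on average over $U$, and so for some fixed $U$. By (9),

$$T^*\ge\ell(D-1)=\Omega(NG^2\beta/\alpha^2).$$

The number of queries per round affected only the choice of $d$.

*The noise term.* Splitting $V$ into halves shows that $\beta\ge1/9$. So if $S<G/n$, the topology term already dominates. Otherwise take $\lambda=G/n$ and

$$f_i=c_if,\qquad c_i=\frac{ns_i^2}{\sum_js_j^2}\le n.$$

These functions are $G$-Lipschitz and average to $f$. Devices with $s_i=0$ answer zero. For the others, put $p_i=c_i^2\lambda^2/s_i^2$, so that $\sum_ip_i=\lambda^2/S^2\le1$.

Let $f^0$ be the scaled $E_0$. Device $i$ tosses a fresh coin $\zeta\sim\mathrm{Bernoulli}(p_i)$ and answers

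$$c_i\Big(\nabla f^0+\frac\zeta{p_i}\nabla(f-f^0)\Big).$$

Almost everywhere this answer is unbiased, with variance at most $c_i^2\lambda^2/p_i=s_i^2$.

Let $k_t$ count the rounds up to $t$ in which some coin equals one. If $T\le DS^2/(4\lambda^2)$, Markov's inequality gives $k_T\le D-1$ with probability at least $3/4$. Condition on such coins, and simulate round $t$ with $U_{k_t}$.

The queries of round $t$ are determined by $U_{k_{t-1}}$ and the algorithm's randomness. With conditional probability at least $3/4$, they are $k_{t-1}$-blind for every $t$, and the output is $(D-1)$-blind.

On this event, apply Lemma 3(b) with $k=k_{t-1}+1$, or Lemma 3(c). If all coins of round $t$ are zero, only $E_0$ is queried, and $U_{k-1}$ gives the true answers. Otherwise $k_t=k$, and $U_k$ gives the true answers. Thus the two runs coincide.

So the error is at least $4\alpha$ with probability at least $1/2$, and its expectation exceeds $\alpha$ for some fixed $U$. By (9),

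$$T^*\ge DS^2/(4\lambda^2)=\Omega(NS^2/\alpha^2).$$

The larger of the two lower bounds is at least half their sum. ∎

### D. Proof to Proposition 2

If $\mathrm{dist}(V_1,V_2)=\ell$, one of the two sets lies entirely at distance at least $\ell/2$ from the root. Hence $\sqrt\kappa\ge\sqrt\ell\,\min\{|V_1|,|V_2|\}/n$, which gives $\beta\le\kappa$.

For the other direction, let $r_0$ be the least radius of a closed ball containing at least $n/4$ devices. Put $b=16\beta$. We first show that

$$r_0\le b\,(1+\log_2n),\tag{10}$$

using the ball-growing method of [23].

Suppose (10) fails. Start with $V_1=\emptyset$ and $V_2=V$. Choose $v\in V_2$, and let $C_j$ be the set of members of $V_2$ within distance $jb$ of $v$. Take the least $j\ge0$ with $|C_{j+1}|\le2|C_j|$, so that $j\le\log_2n$. Add $C_j$ to $V_1$ and delete $C_{j+1}$ from $V_2$. Repeat until at least $n/2$ devices have been deleted.

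Each step deletes fewer than $n/4$ devices, because $(j+1)b<r_0$. At the end, $|V_1|\ge n/4$, $|V_2|>n/4$ and $\mathrm{dist}(V_1,V_2)>b$. This gives $\beta>b/16$, a contradiction, and proves (10).

Now let $o'$ be the center of a ball that attains $r_0$, and let $\ell_j$ be the $j$-th largest distance from $o'$. If $\ell_j>r_0$, this ball and the $j$ farthest devices are at distance at least $\ell_j-r_0$. Both sets have at least $j/4$ members. In all cases, then, $\ell_j\le r_0+16\beta n^2/j^2$. Consequently,

$$\sqrt\kappa\le\frac1n\sum_{j=1}^n\sqrt{1+2\ell_j}\le\sqrt{1+2r_0}+\sqrt{32\beta}\sum_{j=1}^n\frac1j=\mathcal O(\sqrt\beta\,\log n),$$

by (10) and $\beta\ge1/9$. ∎

### E. Proof to Proposition 3

Define $\xi_t$ as in Appendix B. Put $\bar g_t=\hat g_t-\xi_t$ and $e_t=\nabla f(z_{t-1})-\bar g_t$. Smoothness gives

$$\mathbb Ef(z_t)\le\mathbb Ef(z_{t-1})-\frac\eta2\,\mathbb E\Big[\|\nabla f(z_{t-1})\|^2+(1-L\eta)\|\bar g_t\|^2-\|e_t\|^2\Big]+\frac{L\eta^2S^2}2.$$

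Write $|a|_T^2=\sum_{t\le T}\mathbb E\|a_t\|^2$. Device $i$ contributes at most $G/n$ to $\|e_t\|$ when $t\le\tau_i$, and at most $L\|z_{t-1}-z_{t-\tau_i}\|/n$ afterward. This displacement is a sum of fewer than $\tau_i$ steps, and the $\xi_t$ are martingale differences. By Minkowski's inequality,

$$|e|_T\le L\eta\bar\tau\,|\bar g|_T+L\eta S\sqrt{\kappa T}+G\sqrt\kappa.$$

For $\eta\le1/(3L\bar\tau)$, using $\kappa\le\bar\tau$, we get $|e|_T^2\le\frac13|\bar g|_T^2+L\eta S^2T+3G^2\kappa$. Summing the descent inequality yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(z_t)\|^2\le\frac{2\Delta}{\eta T}+2L\eta S^2+\frac{3G^2\kappa}T.$$

Take $\eta=\min\{1/(3L\bar\tau),\sqrt{\Delta/(LS^2T)}\}$. ∎

### F. Proof to Theorem 3

Fix any design, with half-power delay $\kappa$, root $o$ and $k$ DP devices. If $k=0$, its topology is a subgraph of $G_s$, and the candidate $G_s$ is at least as good.

For $k\ge1$, let $p$ be a DP device nearest to $o$ in $G_s$, and let $C=(V_{dp}\setminus\{p\})\cup\{o\}$. We claim that $d_s(i,C)\le\mathrm{dist}(o,i)$ for every $i$.

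This is clear if a shortest path from $o$ to $i$ uses only social links. Otherwise the path starts with a social segment of length at least $d_s(o,p)$. It ends with a separate social segment from some DP device $q$ to $i$. If $q\ne p$, then $q\in C$ and the claim follows. If $q=p$, the path has length at least $d_s(o,p)+d_s(p,i)\ge d_s(o,i)$.

Let $\hat C$ be the $k$ centers chosen by MedTopo, and let $\hat\kappa$ be the half-power delay of that candidate. Every device $i$ is within $1+d_s(i,\hat C)$ hops of the center that is joined to all the others. Since $|C|\le k$,

$$\sqrt{\hat\kappa}\le\sqrt3+\frac1n\sum_i\sqrt{2d_s(i,\hat C)}\le\sqrt3+\frac4n\sum_i\sqrt{2d_s(i,C)}\le(\sqrt3+4)\sqrt\kappa.$$

Hence $\hat\kappa\le33\kappa$. The candidate has no more DP devices than the fixed design, so its $S^2$ is no larger. Each value of $\kappa$ is computable by breadth-first searches, so MedTopo runs in polynomial time. The claim about rounds follows from Theorem 1 and Corollary 1. ∎
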